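\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hit}{\mathcal{H}}

\title{A Square-Root Law for Combinatorial Search\\ over Large Random Working Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid method of Yuan, Shen and Zheng repeatedly draws $k$ of $n$ coordinates at random and solves the problem globally on them, keeping the other $m=n-k$ frozen. Their bound on the expected number of solution changes grows with the range of the objective. We ask for the best bound that depends on $n$ and $k$ alone. For binary optimization with a zero or small proximal parameter, we prove that every objective gives at most $4\cdot2^m$ expected changes, and also at most $O(2^{m/2+3m^2/n})$. An arbitrary proximal parameter costs at most a further factor $O(n)$. Conversely, for every $k\ge2\sqrt n$ we construct a binary least squares problem with a single equation that needs $2^{m/2-o(m)}$ expected changes. For a small proximal parameter, the worst case is $\Theta(2^{m/2})$ when $m\le\sqrt n$, and $2^{(1/2+o(1))m}$ when $m\to\infty$ with $m=o(n)$. When $m$ is proportional to $n$, our exponents differ by a factor of at most two. For sparse optimization with $3\le k\le n-2$, we show that the expected number of support changes has no bound in terms of $n$ and $k$.
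\end{abstract}

\section{Introduction}

We study a randomized method for the composite problem
\begin{equation}\label{eq:main}
\min_{x\in\mathbb{R}^n}\ F(x)\triangleq f(x)+h(x),
\end{equation}
where $f$ is convex with a Lipschitz gradient. In \emph{binary optimization}, $h$ is the indicator function of $\{-1,1\}^n$. In \emph{sparse optimization}, $h$ is $\lambda\|x\|_0$ plus the indicator function of $[-\rho,\rho]^n$.

The hybrid method of Yuan, Shen and Zheng \cite{YSZ} draws a uniformly random working set of $k$ coordinates and minimizes $F$ globally over them, with a proximal term of weight $\theta$. The parameter $k$ interpolates between coordinate descent and exhaustive search. A larger $k$ makes each iteration more expensive, and one hopes that fewer improvements are then needed. We quantify this saving in the worst case. Three lines of earlier work bear on the question.

\textbf{Sufficient Decrease Bounds.} For binary problems, Theorem 1(iii) of \cite{YSZ} bounds the expected number of solution changes by $n[F(x^0)-F(\bar x)]/(2k\theta)$, where $\bar x$ is the limit point. Part (iv) is the analogous statement for sparse problems; see also \cite{YSZ2}. These bounds use only the fact that a change lowers the objective by a definite amount. They can be arbitrarily large for fixed $n$, and they do not reflect the global solution of the subproblems.

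\textbf{Long Improving Sequences.} Single-flip local search on a binary quadratic can need exponentially many steps under every pivoting rule \cite{SY}, even on very sparse instances \cite{MS,KV}. The closest result to ours is by Papp \cite{Papp}, who obtains $2^{\Omega(n/k)}$ steps for moves of $k$ coordinates by replicating variables. For two-machine scheduling, which is a least squares problem with one equation, Rohwedder, Safari and Vredeveld \cite{RSV} construct an exponentially long sequence of improving $3$-swaps. Lower bounds valid for every rule cannot settle our question: when $k\ge2n/3$, well-chosen working sets always finish within three changes (Section \ref{sec:lower}).

\textbf{Coding Bounds.} A random working set erases $k$ coordinates of the current point. A long run therefore resembles a code that is rarely confused under erasures. Our upper bounds borrow two tools from the study of error exponents. One is Plotkin's averaging argument \cite{Plotkin}. The other is to bound a union of error events from below through their pairwise intersections, as in Burnashev \cite{Burnashev} and Barg and McGregor \cite{BM}. Our construction uses Chinese remainder codes \cite{GRS}, pairwise independent hashing \cite{CW} and random prime moduli \cite{KR}.

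We make three contributions, stated with $m=n-k$. \textbf{(i)} We bound the expected number of changes for every binary objective. For small $\theta$ it is $O(2^m)$ and also $O(2^{m/2+3m^2/n})$ (Section \ref{sec:upper}). \textbf{(ii)} For $k\ge2\sqrt n$ we construct single-equation least squares problems with $2^{m/2-o(m)}$ expected changes. They match the upper bound up to a constant factor when $m\le\sqrt n$ (Section \ref{sec:lower}). \textbf{(iii)} We show that the square-root law fails for $k=o(n)$, and that sparse optimization admits no objective-free bound when $3\le k\le n-2$ (Section \ref{sec:dis}). We know of no earlier objective-free upper bound for this process in terms of $m$, and of no earlier exponential lower bound on its number of changes for $k>n/2$.

\section{The Hybrid Algorithm}\label{sec:alg}

We restate the method of \cite{YSZ} with its random strategy.

\begin{center}
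\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1.} Given $1\le k\le n$, $\theta\ge0$ and a feasible $x^0$, repeat for $t=0,1,\dots$

(S1) Draw a uniformly random set $N$ of $m=n-k$ coordinates, independently of the past. Its complement is the working set.

(S2) Let $x^{t+1}$ minimize $F(z)+\frac\theta2\|z-x^t\|^2$ subject to $z_N=x^t_N$.}}
\end{center}

\noindent\textbf{$\bullet$ Changes.} If $x^t$ is a minimizer in (S2), we keep it. Other ties are broken arbitrarily. A \emph{change} is an iteration with $x^{t+1}\ne x^t$. Every change strictly lowers $F$, so the run never returns to a point that it has left.

\smallskip
\noindent\textbf{$\bullet$ Objectives.} Until Section \ref{sec:sparse}, $F$ is an arbitrary real function on $\{-1,1\}^n$. This is exactly the binary case of \eqref{eq:main}. Indeed, one can interpolate any values by smooth bump functions and then add a large multiple of $\|x\|^2-n$ to obtain convexity.

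\smallskip
\noindent\textbf{$\bullet$ The Proximal Term.} On the cube this term equals $2\theta$ times the Hamming distance. We call $\theta$ \emph{small} if any two distinct values of $F$ differ by more than $2\theta n$. Thus $\theta=0$ is always small, and any given $\theta$ becomes small when $F$ is scaled up. We put
\[
\Lambda\triangleq2\ \text{ if $\theta$ is small},\qquad \Lambda\triangleq n+2\ \text{ otherwise}.
\]

\begin{definition}
\textup{(Worst-Case Number of Changes)} $T(n,k)$ is the supremum of the expected number of changes of Algorithm 1 over all $F$ on $\{-1,1\}^n$, all $x^0$, all small $\theta$ and all tie-breaking rules.
\end{definition}

\section{Convergence Analysis}\label{sec:upper}

This section proves the upper bounds. Fix an instance. Let $\nu(x)$ be the probability that the run visits $x$, and let $V\triangleq\sum_x\nu(x)$. The expected number of changes is $V-1$.

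Let $K_j(x,y)$ be the probability that $x$ and $y$ agree on a uniformly random set of $j$ coordinates, and write $K\triangleq K_m$. For a set $S$ of points, define
\[
\Hit(x,S)\triangleq\Pr\nolimits_N[\,y_N=x_N\text{ for some }y\in S\,].
\]
The following lemma contains all that we use about the algorithm.

\begin{lemma}\label{lem:hazard}
If $F\le\alpha$ on $S$, then $\sum_{x:\,F(x)\ge\alpha}\nu(x)\Hit(x,S)\le\Lambda$.
\end{lemma}

\begin{proof}
Call a time $t$ \emph{marked} if it is the first time at which the run is at $x^t$, if $F(x^t)\ge\alpha$, and if the subproblem at time $t$ has a feasible point in $S$. Since $N$ is independent of the past, the sum in the lemma is the expected number of marked times.

Let $t$ be the first marked time. Comparison with the feasible point of $S$ gives $F(x^{t+1})\le\alpha+2\theta n$. All later marked times therefore have distinct objective values in $[\alpha,\alpha+2\theta n]$. If $\theta$ is small, there is at most one such value. Otherwise $\theta>0$ and every change lowers $F$ by at least $2\theta$, so there are at most $n+1$.
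\end{proof}

We now arrange the visited points along an interval. List the points with $\nu(x)>0$ in nondecreasing order of $F$. Assign to them consecutive subintervals of $[0,1]$ of lengths $\nu(x)/V$, and let $X(u)$ be the point assigned to $u$. We abbreviate $K_j(X(u),X(v))$ to $K_j(u,v)$. Double integrals without a domain are over $[0,1]^2$.

\begin{lemma}\label{lem:basic}
For every $s\in(0,1)$ and every $0\le j\le m$,
\begin{align}
&\int_s^1\Hit\big(X(u),X([0,s])\big)\,du\le\frac{\Lambda}{V},\label{eq:cut}\\
&2^j\iint K_j\ \le\ 2^m\iint K\ \le\ \frac{2\Lambda\,2^m}{V}.\label{eq:energy}
\end{align}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:cut} follows from Lemma \ref{lem:hazard} with $\alpha=F(X(s))$. Applying that lemma to singletons gives
\[
V^2\iint K\le2\sum_y\nu(y)\sum_{x:\,F(x)\ge F(y)}\nu(x)K(x,y)\le2\Lambda V.
\]
For the remaining inequality, group the points by their pattern on a random set of $j$ coordinates. Then $\iint K_j$ is the expected sum of the squared masses of the groups. One more coordinate splits each group into at most two parts, so the sum falls by a factor of at most two.
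\end{proof}

Inequality \eqref{eq:energy} treats one better point at a time, and with $j=0$ it already gives $V\le2\Lambda2^m$. The square root comes from \eqref{eq:cut}, which treats many better points at once. To use it, we need many pairs that agree on about half of their coordinates or more. Define
\[
r(u,v)\triangleq\tfrac1n\langle X(u),X(v)\rangle,\qquad
q(\tau)\triangleq\text{the area of }\{(u,v):r(u,v)\ge\tau\}.
\]
Such pairs exist because
\begin{equation}\label{eq:plotkin}
\iint r=\frac1n\Big\|\int_0^1X(u)\,du\Big\|^2\ge0.
\end{equation}
Let $K(u,v,v')$ be the probability that $X(u)$, $X(v)$ and $X(v')$ all agree on $N$.

\begin{lemma}\label{lem:second}
Fix $\tau$ and a step function $\Phi\ge0$ on $[0,1]^2$. Suppose that $K(u,v)>0$ whenever $r(u,v)\ge\tau$, and that
\begin{equation}\label{eq:ratio}
\frac{K(u,v,v')}{K(u,v)K(u,v')}\le\Phi(v,v')\qquad\text{whenever }r(u,v)\ge\tau\text{ and }r(u,v')\ge\tau.
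\end{equation}
Then $q(\tau)^4\le256\,\frac{\Lambda}{V}\iint\Phi$.
\end{lemma}

\begin{proof}
Write $q=q(\tau)$. The pairs with $v<u$ and $r(u,v)\ge\tau$ have area $q/2$. The strip $0<u-v<q/4$ has area at most $q/4$. Hence the integral of $u-v$ over these pairs is at least $q^2/16$. By averaging over $s$, there is an $s\in(0,1)$ for which the sets $S_u\triangleq\{v\le s:r(u,v)\ge\tau\}$ satisfy
\[
\int_s^1|S_u|\,du\ge q^2/16,
\]
where $|S_u|$ denotes length. For $u>s$ consider the random variable
\[
Z_u\triangleq\int_{S_u}\frac{\mathbf 1[X(v)_N=X(u)_N]}{K(u,v)}\,dv.
\]
We have $\E Z_u=|S_u|$, and $\E Z_u^2\le\iint\Phi$ by \eqref{eq:ratio}. The Cauchy--Schwarz inequality gives
\[
|S_u|^2\le\Pr[Z_u>0]\cdot\E Z_u^2\le\Hit\big(X(u),X([0,s])\big)\iint\Phi.
\]
Integrate over $u>s$. The left side becomes at least $(q^2/16)^2$, and \eqref{eq:cut} bounds the right side.
\end{proof}

\begin{theorem}\label{thm:upper}
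\textbf{Bounds for Every Binary Objective.} There is an absolute constant $C$ such that the following hold for every $F$ on $\{-1,1\}^n$, every $x^0$, every $1\le k\le n$ and every $\theta\ge0$.

\textbf{(i)} $V\le2\Lambda\,2^m$.

\textbf{(ii)} $V\le C\Lambda\,2^{m/2+3m^2/n}$.

\textbf{(iii)} If $m\le n/2$, then $V\le C\Lambda\,n^{5/2}\Big[\binom nm\Big/\binom{\lfloor n/2\rfloor}{m}\Big]^{1/2}$.
\end{theorem}

\begin{proof}
\textbf{(i)} Take $j=0$ in \eqref{eq:energy}.

\textbf{(ii)} By (i), we may assume $4\le m\le n/6$. Put $\Xi\triangleq2^{2m^2/n}$ and $z_+\triangleq\max(z,0)$.

\emph{Step 1: the agreement probabilities.} The probability that $N$ lies inside a given set of $an$ coordinates is $\kappa(a)=\prod_{i<m}(an-i)_+/(n-i)$. We claim that
\begin{equation}\label{eq:kappa}
\kappa(a)\le a^m\ \text{ for all }a,\qquad \kappa(a)\ge a^m/\Xi\ \text{ for }a\ge3/8.
\end{equation}
The first bound holds factor by factor. For the second, put $\epsilon=i/n\le1/6$. Then
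\[
\frac{a-\epsilon}{1-\epsilon}=a\Big(1-\frac{1-a}{a}\cdot\frac{\epsilon}{1-\epsilon}\Big)\ge a(1-2\epsilon)\ge a\,2^{-4\epsilon},
\]
and $\sum_{i<m}4i/n\le2m^2/n$. Since $K=\kappa((1+r)/2)$, we obtain from \eqref{eq:kappa}, \eqref{eq:energy} and (i) that
\begin{equation}\label{eq:M}
M\triangleq\iint(1+r_+)^m\le1+\Xi\,2^m\iint K\le\frac{4\Lambda\Xi\,2^m}{V}.
\end{equation}

\emph{Step 2: the ratio in \eqref{eq:ratio}.} Let $\tau$ belong to $\mathcal T\triangleq\{-\frac1m,0,\frac1m,\dots,\frac{m-1}m\}$, and put $\gamma\triangleq1-\tau_+/2$. Write $r=r(u,v)$, $r'=r(u,v')$ and $\sigma=r(v,v')$, and assume $r,r'\ge\tau$. The three points agree on a fraction $(1+r+r'+\sigma)/4$ of the coordinates. Also $(1+\tau)/2\ge3/8$. By \eqref{eq:kappa}, the ratio in \eqref{eq:ratio} is at most $\Xi^2R^m$, where
\[
R\triangleq\frac{1+r+r'+\sigma}{(1+r)(1+r')}=1+\frac{\sigma-rr'}{(1+r)(1+r')}.
\]
If $\tau\ge0$, then
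\[
R\le1+\frac{\sigma_+}{(1+\tau)^2}\le(1+\sigma_+)^{\gamma}.
\]
By concavity, the last inequality only needs checking at $\sigma_+=0$ and $\sigma_+=1$. At $\sigma_+=1$ it follows from $1+(1+\tau)^{-2}\le2-\frac34\tau\le2-\tau\ln2\le2^\gamma$.

If $\tau=-1/m$, then $(r-\tau)(r'-\tau)\ge0$ gives $1+r+r'\le(1+r)(1+r')/(1+\tau)+\tau$. Hence $R\le(1+\sigma_+)/(1+\tau)^2$, and $(1-1/m)^{-2m}\le16$.

In both cases \eqref{eq:ratio} holds with $\Phi=16\,\Xi^2(1+\sigma_+)^{\gamma m}$. Jensen's inequality gives $\iint\Phi\le16\,\Xi^2M^\gamma$. Lemma \ref{lem:second} now yields
\begin{equation}\label{eq:q}
q(\tau)^4\le4096\,\frac{\Lambda\Xi^2}{V}\,M^{\gamma}.
\end{equation}

\emph{Step 3: summing over $\tau$.} Write $V=D\Lambda\,\Xi^{3/2}2^{m/2}$. We must bound $D$, so assume $D\ge4$. Let $W\triangleq2^{m/2}\Xi^{-1/2}$, which is at least $2^{m/3}$. Then $\Lambda\Xi^2/V=1/(DW)$, and $M\le W$ by \eqref{eq:M}. Thus \eqref{eq:q} gives
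\[
q(\tau)\le8D^{-1/4}\,2^{-m\tau_+/24}.
\]
On the other hand, $q$ is nonincreasing, so \eqref{eq:plotkin} gives
\[
\sum_{\tau\in\mathcal T}q(\tau)\ge m\int_{-1/m}^1q(\tau)\,d\tau=m\iint\Big(r+\frac1m\Big)_+\ge1.
\]
Therefore $D^{1/4}\le8\big(1+\sum_{j\ge0}2^{-j/24}\big)$, which proves (ii).

\textbf{(iii)} Take $\tau=-1/n$. By \eqref{eq:plotkin}, $q(\tau)\ge1/(n+1)$. Let $A$, $A'$ and $B$ be the numbers of agreeing coordinates for the pairs $(u,v)$, $(u,v')$ and $(v,v')$. The condition in \eqref{eq:ratio} says that $A,A'\ge w\triangleq\lfloor n/2\rfloor$. Let a subscript $i$ denote subtraction of $i$, so that $n_i=n-i$, and so on. The ratio in \eqref{eq:ratio} is either zero or equal to $\prod_{i<m}R_i$, with positive factors
\[
R_i=\frac{n_i(A_i+A_i'+B_i-n_i)}{2A_iA_i'}
\overset{(a)}{\le}\frac{n_i}{2w_i}\Big[1+\Big(1-\frac{n_i-B_i}{w_i}\Big)_+\Big]
\overset{(b)}{\le}\frac{n_i}{2w_i}\max\Big\{1,\frac{2B_i}{n_i}\Big\}.
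\]
Step $(a)$ uses $A_i+A_i'\le A_iA_i'/w_i+w_i$ and $A_iA_i'\ge w_i^2$. Step $(b)$ uses $w_i\le n_i/2$.

The ratio $B_i/n_i$ is nonincreasing in $i$, so the product of the maxima equals $2^jK_j(v,v')$ for some $j\le m$. With $U\triangleq\binom nm/\binom wm$, we may therefore take $\Phi=2^{-m}U\sum_{j=0}^m2^jK_j$. By \eqref{eq:energy}, $\iint\Phi\le2(m+1)U\Lambda/V$. Lemma \ref{lem:second} gives $V^2\le512(n+1)^5\Lambda^2U$.
\end{proof}

\noindent\textbf{Remarks:} Lemma \ref{lem:hazard} remains true if arbitrary further coordinates are added to the working set, or if $F=+\infty$ at some points. Theorem \ref{thm:upper} therefore also covers the cardinality-constrained binary problems of \cite{YSZ} and their mixed random and greedy strategy, with $k$ counting the random coordinates.

\section{Tightness Analysis}\label{sec:lower}

This section shows that one linear equation already produces about $2^{m/2}$ changes. We encode a counter in several registers, so that consecutive counter values differ in one register and distant values look independent. If the counter has $J$ values, the expected number of long shortcuts in $J$ steps is about $J^22^{-m}$. This suggests taking $J\approx2^{m/2}$. The loss in our estimate is measured by
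\[
\beta\triangleq1+m/\sqrt n\ \text{ if }m\le n/2,\qquad \beta\triangleq\sqrt n\log_2n\ \text{ if }m>n/2.
\]

\begin{theorem}\label{thm:lower}
\textbf{A Lower Bound with One Equation.} There is an absolute constant $C$ with the following property. For every $2\sqrt n\le k\le n$ there are $c\in\mathbb Z^n$ and $b\in\mathbb Z$, with entries of $O(n)$ bits, and a point $x^0\in\{-1,1\}^n$ such that the following holds. For any $\theta\ge0$ and any scale $\omega>2\theta n$, Algorithm 1 on
\[
F(x)=\omega\,(c^Tx-b)^2,\qquad x\in\{-1,1\}^n,
\]
started at $x^0$, reaches a global minimizer almost surely and makes at least $2^{m/2-C\beta}$ changes in expectation.
\end{theorem}

\begin{proof}
The objective $\omega(x_1-1)^2$ with $x^0_1=-1$ gives one change. By enlarging $C$, we may thus assume that $m$, and hence $n$, exceeds any fixed constant. We use $0/1$ variables and construct an integer affine form $\varphi$. In $\pm1$ variables, $c^Tx-b$ is then $2\varphi$. The condition on $\omega$ makes $\theta$ small.

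For a large constant $C_2$ to be fixed in Step 4, put
\[
J\triangleq\lfloor2^{m/2-C_2\beta}\rfloor,\qquad A\triangleq\lceil C_2\beta\rceil.
\]
We may assume $J\ge1$, since otherwise one change again suffices.

\emph{Step 1: the instance.} Let
\[
G\triangleq\min\{m,\lfloor\sqrt n\rfloor-2\},\qquad \ell\triangleq\lfloor(n-2\sqrt n)/G\rfloor,\qquad a\triangleq n-G\ell.
\]
Then $\ell\ge\lfloor\sqrt n\rfloor>G$ and $2\sqrt n\le a\le3\sqrt n$. We use $G\ell$ bits as registers $Y_1,\dots,Y_G\in\{0,\dots,2^\ell-1\}$. The other $a$ bits consist of phase bits $z_0,\dots,z_{G-1}$, a quotient register $Q$ of $\lceil\log_2(n+1)\rceil$ bits, and spare bits.

For each $g$, independently choose a uniformly random prime $p_g\in[2^\ell/(1+1/\ell),\,2^\ell]$ and then independent uniform residues $v_g,b_g$ modulo $p_g$. The prime number theorem in the form $\pi(x)=\mathrm{li}(x)+O(xe^{-c_0\sqrt{\ln x}})$ shows that this interval contains at least $2^\ell/\ell^3$ primes. Call the choice \emph{good} if the primes are distinct and every $v_g$ is nonzero. This has probability at least $1/2$.

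For a good choice, let $P\triangleq\prod_gp_g$, and note that $P>2^{n/2}\ge J$. Choose $e_g$ with $e_gv_g\equiv1\pmod{p_g}$ and $e_g\equiv0$ modulo the other primes. The expression
\[
\sum_ge_gY_g-\sum_{s=0}^{G-1}z_s\sum_ge_g\big(b_g+v_g\mathbf 1[g\le s]\big)
\]
is a linear form in the bits. Reduce its coefficients modulo $P$ into $[0,P)$, and call the result $\psi$. Thus $0\le\psi<nP$. Define
\[
\varphi\triangleq\Omega\Big(\sum_sz_s+2\sum(\text{spare bits})-1\Big)+G(\psi-PQ)+\sum_ss\,z_s,
\]
where the integer $\Omega=2^{O(n)}$ exceeds $J$ plus the largest absolute value of the sum of the last two terms.

For $|j|\le J$, let $\mathcal X_j$ be the set of points with $\varphi=j$. On this set the first bracket vanishes, so the spare bits are zero and exactly one $z_s$ is one. It follows that $s=j\bmod G$ and $\psi-PQ=\lfloor j/G\rfloor$. Reducing modulo $p_g$ gives
\begin{equation}\label{eq:regs}
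Y_g\equiv v_g\,t_g(j)+b_g\pmod{p_g},\qquad t_g(j)\triangleq\Big\lfloor\frac{j+G-g}{G}\Big\rfloor,\qquad g=1,\dots,G.
\end{equation}
Conversely, any registers satisfying \eqref{eq:regs} extend to exactly one point of $\mathcal X_j$. Indeed, the required quotient $(\psi-\lfloor j/G\rfloor)/P$ is an integer in $[0,n]$. In particular $\mathcal X_j$ is nonempty. We take any $x^0\in\mathcal X_J$.

\emph{Step 2: short moves are often available.} When $j$ changes by one, exactly one $t_g(j)$ changes. So each point of $\mathcal X_j$ with $j\ne0$ has a better point within distance $d\triangleq\ell+2+\lceil\log_2(n+1)\rceil$. We have $d\le2n/G$. Let $p_0$ be the probability that $N$ avoids a given set of $d$ coordinates.

If $m\le n/2$, then $p_0\ge(1-4/G)^m\ge2^{-8m/G}$ and $m/G\le2\beta$. If $m>n/2$, then $d\le2\sqrt n\le k$ and $p_0=\binom kd/\binom nd\ge n^{-d}$. In both cases,
\begin{equation}\label{eq:p0}
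p_0\ge2^{-16\beta}.
\end{equation}
Each change lowers $|\varphi|$, and each iteration with $\varphi\ne0$ is a change with probability at least $p_0$. The run therefore stays in $\bigcup_{|j|\le J}\mathcal X_j$ and reaches $\varphi=0$ almost surely. It spends at most $1/p_0$ expected iterations at any given point with $\varphi\ne0$.

\emph{Step 3: long moves are rarely available.} For $|j|,|j'|\le J$, count the pairs of register tuples that satisfy \eqref{eq:regs} for $j$ and $j'$, respectively, and agree on the register bits in $N$. Let $\Gamma(j,j')$ be the average of this count over $N$. It is defined for every choice of $(p_g,v_g,b_g)_g$, and for a good choice
\begin{equation}\label{eq:dom}
\sum_{x\in\mathcal X_j}\sum_{x'\in\mathcal X_{j'}}K(x,x')\le\Gamma(j,j').
\end{equation}
Put $i=|j-j'|\ge1$. We claim that, for an absolute constant $C_1$,
\begin{equation}\label{eq:gamma}
\E\,\Gamma(j,j')\le e^{3-i/3}\ \text{ if }i<G,\qquad \E\,\Gamma(j,j')\le2^{-m+C_1\beta}\ \text{ if }i\ge G.
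\end{equation}

Fix $N$. Let $n_g$ be the number of its coordinates in register $g$, and let $n_0=m-\sum_{g\ge1}n_g$. The count is a product of independent factors, one for each register. Put $\Delta_g=t_g(j)-t_g(j')$ and condition on $p_g$.
\begin{itemize}
\item If $p_g\nmid\Delta_g$, the two residues in \eqref{eq:regs} are independent and uniform. The factor has mean $2^{2\ell-n_g}/p_g^2\le(1+3/\ell)2^{-n_g}$.
\item If $p_g\mid\Delta_g$, the two residues coincide and are uniform. They have two $\ell$-bit representatives with probability at most $1/\ell$, and one otherwise. The factor has mean at most $1+3/\ell$.
\end{itemize}
Note that $(1+3/\ell)^G\le e^3$.

Suppose $i<G$. Then $|\Delta_g|=1$ for exactly $i$ registers, and $\Delta_g=0$ for the others. Let $I$ be the set of the $i\ell$ bits of these $i$ registers. The mean of a convex function of a sample sum is no larger without replacement than with replacement \cite[Theorem 4]{Hoeffding}. Hence
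\[
\E\,\Gamma(j,j')\le e^3\,\E\,2^{-|N\cap I|}\le e^3\Big(1-\frac{i\ell}{2n}\Big)^m\le e^{3-i/3},
\]
where the last step uses $\ell m\ge\ell G\ge2n/3$.

Suppose $i\ge G$. Then $0<|\Delta_g|\le2^n$ for all $g$. Such an integer has at most $n$ prime divisors, so $\Pr[p_g\mid\Delta_g]\le\eta\triangleq n^42^{-\ell}$. Put $\mu=m/n$. Every set $I$ of coordinates satisfies
\[
\E\,2^{|N\cap I|}=\sum_{I'\subseteq I}\Pr[I'\subseteq N]\le(1+\mu)^{|I|}.
\]
Expanding the product below and applying this bound to each term gives
\[
\E\,\Gamma(j,j')\le e^3\,2^{-m}\,\E\Big[2^{n_0}\prod_{g=1}^G(1+\eta2^{n_g})\Big]\le e^3\,2^{-m}(1+\mu)^a\big(1+\eta(1+\mu)^\ell\big)^G.
\]
If $\mu\le1/2$, then $(1+\mu)^a\le e^{3m/\sqrt n}$, and the last factor is at most $(1+n^4(3/4)^\ell)^G\le2$. If $\mu>1/2$, the last two factors together are at most $2^a(1+n^4)^G=2^{O(\beta)}$. This proves \eqref{eq:gamma}.

\emph{Step 4: counting the changes.} Define
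\[
\Sigma\triangleq\sum_{\substack{|j|,|j'|\le J\\|j-j'|>A}}|j-j'|\,\Gamma(j,j').
\]
By \eqref{eq:gamma} and \eqref{eq:p0}, a sufficiently large absolute constant $C_2$ gives
\[
\E\,\Sigma\le2(2J+1)\Big(\sum_{i>A}ie^{3-i/3}+4J^2\,2^{-m+C_1\beta}\Big)\le\frac{p_0J}{4}.
\]
Good choices have probability at least $1/2$, so one of them has $\Sigma\le p_0J/2$. Fix that choice.

Call $|\varphi(x^{t+1})-\varphi(x^t)|$ the length of a change. The lengths add up to at least $J$. An iteration at $x$ moves to $x'$ with probability at most $K(x,x')$. By Step 2 and \eqref{eq:dom}, the changes of length greater than $A$ have expected total length at most $\Sigma/p_0\le J/2$. The remaining changes have expected total length at least $J/2$. Their expected number is therefore at least $J/(2A)\ge2^{m/2-C\beta}$.
\end{proof}

\begin{corollary}\label{cor:law}
\textbf{The Square-Root Law.} Uniformly for $1\le m\le\sqrt n$ with $m<n$,
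\[
T(n,n-m)=\Theta(2^{m/2}).
\]
If $m\to\infty$ and $m=o(n)$, then $T(n,n-m)=2^{(1/2+o(1))m}$. Both lower bounds are attained by least squares problems with one equation. If also $m/\log n\to\infty$, the second statement remains true when the supremum is taken over all $\theta\ge0$.
\end{corollary}

\begin{proof}
Bounded $n$ only affects the constants. For large $n$ we have $k\ge2\sqrt n$ in both ranges. In the first range $\beta\le2$ and $m^2/n\le1$. In the second, both quantities are $o(m)$. Apply Theorem \ref{thm:upper}(ii) and Theorem \ref{thm:lower}.
\end{proof}

Table \ref{tab} evaluates our bounds when $k/n$ tends to a constant. With $\mu=m/n$ and the binary entropy $H_2$, the lower exponent is $\mu/2$. The upper exponent from Theorem \ref{thm:upper}(iii) is $\frac12H_2(\mu)-\frac14H_2(2\mu)$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$k/n$ & 0.5 & 0.6 & 0.7 & 0.8 & 0.9 & 0.95\\\hline
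Lower bound (one equation) & 0.250 & 0.200 & 0.150 & 0.100 & 0.050 & 0.025\\\hline
Upper bound (any objective) & 0.500 & 0.305 & 0.198 & 0.119 & 0.055 & 0.026\\\hline
\end{tabular}
\caption{Asymptotic bounds on $\frac1n\log_2T(n,k)$. Upper bounds are rounded up.}\label{tab}
\end{table}

\noindent\textbf{Remarks:} \textbf{(i)} Adding $\frac12\|x\|^2$ changes nothing on the cube. The Hessian in Theorem \ref{thm:lower} can thus be taken to be the identity plus a rank-one matrix, as in the running example of \cite{YSZ}.

\textbf{(ii)} For large $k$, the long runs are caused by the random choice of working sets. Let $k\ge2n/3$ and $\theta=0$, and suppose that the best working set is used in every iteration. Then $x^{t+1}$ is a best point within distance $k$ of $x^t$. If there were four changes, the points $x^0,x^2,x^4$ would have pairwise distances greater than $2n/3$. But the pairwise distances of three points of the cube add up to at most $2n$. So this rule makes at most three changes.

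\section{Additional Discussions}\label{sec:dis}

This section shows that the square-root law needs both a large working set and discrete variables.

\subsection{When the working set is small}

For $k=o(n)$, Theorem \ref{thm:upper}(i) has the correct exponent. In particular, the term $3m^2/n$ in part (ii) cannot be deleted. This follows from a long path of the kind familiar from circuit codes \cite{Klee} and evolutionary computation \cite{HGD}. We include a short version for completeness.

\begin{proposition}\label{prop:small}
If $k=o(n)$, then $T(n,k)=2^{n-o(n)}$.
\end{proposition}

\begin{proof}
Let $\ell=\lceil\log_2\sum_{i\le k+2}\binom ni\rceil=o(n)$ and $s=n-3\ell$. For a random linear map $\chi:\mathbb F_2^s\to\mathbb F_2^\ell$, the expected number of nonzero words $(u,\chi(u))$ of weight at most $k+2$ is less than one. Fix a map with no such word.

Let $u_1,\dots,u_{2^s}$ be a Gray code. Walk through the points $(u_i,\chi(u_i),\chi(u_i),\chi(u_i))$ by single flips, updating the four parts from left to right. Let $F$ decrease strictly along this walk and be larger everywhere else. Start at its first point, with $\theta$ small.

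Consider two points of the walk within distance $k$, with first parts $u_i$ and $u_{i'}$. Each has at most one partly updated copy of $\chi$, so some copy is complete in both. Its values are $\chi(u_j)$ and $\chi(u_{j'})$ with $j\in\{i-1,i\}$ and $j'\in\{i'-1,i'\}$. The words $(u_j,\chi(u_j))$ and $(u_{j'},\chi(u_{j'}))$ are within distance $k+2$. Hence $j=j'$ and $|i-i'|\le1$. The run reaches the end of the walk almost surely, so it makes at least $2^s-1$ changes.
\end{proof}

\noindent\textbf{Remarks:} Proposition \ref{prop:small} covers the range $k<2\sqrt n$ left out of Theorem \ref{thm:lower}, although its objective is not quadratic. Together with Theorem \ref{thm:upper}(i), the two results give $(\frac12-o(1))m\le\log_2T(n,k)\le m+2$ for all $k$, as $m\to\infty$.

\subsection{When the variables are continuous}\label{sec:sparse}

Theorem \ref{thm:upper} removes the objective from the binary bound of \cite{YSZ}. This is impossible for their sparse bound, even if only changes of the support are counted.

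\begin{proposition}\label{prop:sparse}
Fix $n$, $3\le k\le n-2$ and $\theta\ge0$. Over all convex quadratics $f$, all $\lambda,\rho>0$ and all feasible $x^0$, the expected number of support changes of Algorithm 1 on the sparse problem \eqref{eq:main} is unbounded.
\end{proposition}

\begin{proof}
Write $x=(u_1,\dots,u_{n-1},w)$ and take
\[
f(x)=\tfrac12\sum_{i<j}(u_i-u_j)^2+\sum_iu_i+\tfrac12(w-u_1+u_2)^2,\qquad\lambda=\frac1{40m^4},\qquad x^0=\big(\tfrac\rho2,\dots,\tfrac\rho2,0\big).
\]
Fix a horizon of $2H$ iterations. Since $m\ge2$, every subproblem freezes some $u_i$, so $f$ is strongly convex in the free variables. Each iteration raises $f$ by at most $\lambda n$, and $\nabla f(x^0)$ does not depend on $\rho$. Hence each step has length $O(1+\|x^t-x^0\|)$, with a constant depending only on $n$. The same holds for the step to the minimizer $z^*$ of $f$ alone over the free variables.

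Over the horizon, all these points therefore lie within a distance $R$ of $x^0$ that depends only on $n$ and $H$. Take $\rho>2R$. Then they lie in the box and have all $u_i\ne0$. Multiplying $F$ by a constant is equivalent to dividing $\theta$ by it, so we may assume $2\theta R^2<\lambda$.

Suppose that $w$ is free in an iteration. At $z^*$, every free $u_i$ equals $a_N\triangleq\frac1m(\sum_{j\in N}u_j-1)$, and the last coordinate is $w^*=u_1^*-u_2^*$. The first sum in $f$ has Hessian at least $mI$ in the free $u_i$. Comparing the new iterate $(u,w)$ with $z^*$ in (S2) gives
\begin{equation}\label{eq:sparse}
\tfrac12\sum_{i\notin N}(u_i-a_N)^2+\tfrac12(w-u_1+u_2)^2+\lambda\mathbf 1[w\ne0]<\lambda\mathbf 1[w^*\ne0]+\lambda.
\end{equation}

Now consider two consecutive iterations. In the first, let $N$ avoid $u_1$, $u_2$ and $w$, which is possible because $k\ge3$. Then $w^*=0$. By \eqref{eq:sparse}, the new iterate has $w=0$ and $|u_2-a_N|<\sqrt{2\lambda}<1/(2m^2)$.

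In the second, freeze $N'=(N\setminus\{i\})\cup\{2\}$, where $u_i$ is the largest entry indexed by $N$. We have $u_i\ge a_N+1/m$ and $a_{N'}=a_N+(u_2-u_i)/m$. Hence
\[
u_2-a_{N'}\ge1/m^2-|u_2-a_N|>1/(2m^2).
\]
If $w$ stayed zero, the left side of \eqref{eq:sparse} would be at least
\[
\tfrac12(u_1-a_{N'})^2+\tfrac12(u_1-u_2)^2\ge\tfrac14(u_2-a_{N'})^2>\frac1{16m^4}>2\lambda,
\]
a contradiction. So the support changes.

Whatever the past, a pair of iterations has this form with probability at least $\binom nk^{-2}$. The expected number of support changes is thus at least $H\binom nk^{-2}$, and $H$ is arbitrary.
\end{proof}

\section{Conclusions}

For binary optimization with a small proximal parameter, the worst-case expected number of changes of the hybrid method is exponential in the number $m$ of frozen coordinates. It is $\Theta(2^{m/2})$ for $m\le\sqrt n$. The exponent $m/2$ remains asymptotically correct for growing $m=o(n)$, and in these ranges a single least squares equation is as hard as an arbitrary objective.

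Two questions remain open. We have not determined the exponent when $k/n$ tends to a constant in $(0,1)$; its ratio to $m$ is $1$ for $k=o(n)$ and tends to $1/2$ as $k/n\to1$. We also do not know whether any extra factor is needed when $\theta$ is not small.

\end{document}
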